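# Lossless Variational Autoencoders Jam Above Two Latent Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder with a deterministic decoder represents each object by a box in latent space, and its evidence lower bound is finite only when the boxes are disjoint. We determine how bad the local optima of this objective can be for an unrestricted encoder and decoder. With a uniform prior and at most two latent dimensions, every local optimum is global, and its rate equals the data entropy $H$. In every dimension $d\ge3$, every data distribution has a strict local optimum of rate $dH-O(d\log(d(H+1)))$, and no local optimum has rate above $dH$. Local optimality determines the one-dimensional marginals of the latent codes and, asymptotically, nothing else. Training also fails from a random start: for $N$ equally likely objects and $\log N\ll d\le N$, gradient flow stays at rate $\sqrt d$ up to a factor $O(\sqrt{\log N})$, although the optimum is $\log N$. The threshold between two and three dimensions persists under a Gaussian prior.

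## 1 Introduction

The deterministic decoder VAE (DD-VAE) of Polykovskiy and Vetrov (2020) maps each latent code to a single discrete object, so it cannot ignore its codes. Lossless reconstruction then requires proposals with disjoint supports. Polykovskiy and Vetrov use factorized proposals of bounded support and train them with a relaxed objective. Their convergence theorem concerns global optima, whereas training is a local search.

Two of their observations suggest that the difference matters. In two latent dimensions, the proposals grew until they covered the latent space like bricks. In 64 dimensions, bounded support lowered the validity of samples, which they attributed to regions that no proposal covers. Does improving the lossless objective force the proposals to fill the latent space?

We show that the answer depends sharply on the dimension $d$:

- For $d\le2$ there are no spurious local optima. A straight improving path leads from any lossless encoder to an exact generative model.
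- For $d\ge3$ the worst local optimum has asymptotically $d$ times the optimal rate as the entropy grows, whatever the data distribution. We also characterize the latent distributions that local optima can approach.
- In high dimension, training from a random start gets stuck with high probability, at a rate that grows like $\sqrt d$.

## 2 Local Optima of DD-VAE

We first express the objective as a packing problem. Sections 2.1 and 2.2 describe its landscape, and Section 2.3 analyzes training. Section 2.4 treats the Gaussian prior and the relaxed objective. Logarithms are natural.

Let $p$ be a positive distribution with entropy $H$ on a finite set $\chi$. An *encoder* $\phi$ assigns to each object $x$ an open box
$$B_x=\prod_{j=1}^d(a_{xj},b_{xj})\subseteq[0,1]^d,\qquad w_{xj}=b_{xj}-a_{xj}>0 .$$
The endpoints are free parameters, and the prior is uniform on $[0,1]^d$. The proposal $q_\phi(z\mid x)$ is a product of copies of a kernel $K$, rescaled to the sides of $B_x$. We allow any of the bounded kernels of Polykovskiy and Vetrov. Each is symmetric, is positive on $(-1,1)$, and has variance $v\le1/3$. Put $\kappa=\mathrm{KL}(K\,\|\,\mathcal U[-1,1])$.

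The decoder is an arbitrary measurable map from codes to objects. The reconstruction term of the evidence lower bound (ELBO) is $0$ if the decoder almost surely recovers $x$, and $-\infty$ otherwise. Recovery is possible exactly when the boxes are pairwise disjoint, and we then call $\phi$ *lossless*. With the best decoder, the ELBO of a lossless encoder is $-R(\phi)-d\kappa$, where
$$R(\phi)=\sum_x p(x)\sum_{j=1}^d\log\frac1{w_{xj}}$$
is the *rate*. A *local optimum* is a local minimizer of $R$ among lossless encoders.

Let $\bar q_\phi=\sum_xp(x)\mathbf 1_{B_x}/\operatorname{vol}(B_x)$, the aggregate posterior for the uniform kernel. Disjointness gives
$$R(\phi)=H+\mathrm{KL}\big(\bar q_\phi\,\|\,\mathcal U[0,1]^d\big).$$
The global optima are therefore the tilings of the cube with $\operatorname{vol}(B_x)=p(x)$, such as parallel slabs. They have rate $H$, and their decoders map the prior exactly to $p$.

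### 2.1 At most two latent dimensions

**Theorem 1.** *Let $d\le2$. For every lossless $\phi$ there is a global optimum $\phi^*$ such that, for all $s\in[0,1]$, the encoder $\phi_s=(1-s)\phi+s\phi^*$ is lossless and*
$$R(\phi_s)-H\le(1-s)\big(R(\phi)-H\big).$$
*In particular, every local optimum is global.*

*Proof.* See Appendix A. ∎

Thus the brick pattern seen in the plane is the only form a local optimum can take.

### 2.2 Three or more latent dimensions

Encode three equally likely objects by
$$(0,1)\times(0,\tfrac12)\times(\tfrac12,1),\qquad(\tfrac12,1)\times(0,1)\times(0,\tfrac12),\qquad(0,\tfrac12)\times(\tfrac12,1)\times(0,1).$$
Each pair is separated on exactly one axis, and a small perturbation cannot change which one. The best cut on each axis is at $1/2$. So this is a local optimum, and it leaves a quarter of the cube empty. The next theorem gives the full extent of such jamming.

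**Theorem 2.** *Let $d\ge3$.*

1. *Every local optimum $\phi$ is strict and has $R(\phi)\le dH$. All one-dimensional marginals of $\bar q_\phi$ are uniform.*
2. *Every distribution $p$ has a local optimum with*
$$R(\phi)\ge dH-d\log\big(17d(H+1)\big).$$
*If $p$ is uniform on $N\ge3$ objects, the boxes of this optimum have total volume $O(d^2\log N/N)$.*
3. *Let $p_n$ be any data distributions with $\max_xp_n(x)\to0$. A probability measure on the cube is a weak limit of $\bar q_{\phi_n}$, with $\phi_n$ a local optimum for $p_n$, if and only if its one-dimensional marginals are uniform.*

*Proof.* See Appendix B. ∎

For example, the codes of a local optimum can concentrate near the diagonal of the cube. With the uniform kernel, each single coordinate still follows the prior exactly, so coordinate-wise histograms cannot detect the failure.

### 2.3 Training from a random start

Let $p$ be uniform on $N$ objects. A *gradient flow* of $NR$ is a locally absolutely continuous path $\phi(t)$, $t>0$, of lossless encoders such that, for almost every $t$,
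$$\dot b_{xj}=\frac1{w_{xj}}-\lambda^+_{xj}-\sum_y\lambda_{xyj},\qquad \dot a_{xj}=-\frac1{w_{xj}}+\lambda^-_{xj}+\sum_y\lambda_{yxj}.\tag{1}$$
All multipliers are nonnegative. The wall forces $\lambda^+_{xj}$ and $\lambda^-_{xj}$ vanish unless $b_{xj}=1$ and $a_{xj}=0$, respectively. The contact force $\lambda_{xyj}$ vanishes unless $b_{xj}=a_{yj}$ and the closures of $B_x$ and $B_y$ meet. Our result holds for every such path, so uniqueness is not needed.

We initialize with vanishing bandwidth: as $t\to0$, the boxes shrink to independent uniform points $u_x\in[0,1]^d$.

**Theorem 3.** *Let $2500\log N\le d\le N$. With probability tending to one as $N\to\infty$, the following hold.*

1. *No limit point of a gradient flow is a global optimum, and for all $t\ge1/2$,*
$$\tfrac1{22}\sqrt{d/\log N}\ \le\ R(\phi(t))\ \le\ 8\sqrt{d\log N}.$$
2. *Suppose that training follows the flow until two boxes first touch, and then only enlarges boxes, by any rule that keeps them disjoint. Then every box always has volume at most $\exp(-\sqrt{d\log N}/60)$. Once no box can be enlarged,*
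$$\tfrac1{60}\sqrt{d\log N}\ \le\ R\ \le\ 8\sqrt{d\log N}.$$

*Proof.* See Appendix C. ∎

Part 2 covers coordinate ascent on the endpoints, since an improving move of a single endpoint enlarges a box. In both parts, extra latent dimensions make the trained model worse while the optimal rate remains $\log N$.

The square root comes from a birthday effect. Before any two boxes touch, each object has given up all but a small random set of its coordinates. Any two objects must then be separated on a coordinate that both have kept.

### 2.4 Gaussian prior and relaxed objective

With the prior $\mathcal N(0,I)$, boxes may lie anywhere in $\mathbb R^d$. The negative ELBO of a lossless encoder is $R_G(\phi)=\mathbb E_x\,\mathrm{KL}(q_\phi(\cdot\mid x)\,\|\,\mathcal N(0,I))\ge H$.

**Theorem 4.** *In every dimension, $\inf R_G\le H+d(\kappa+1)$. For $d\le2$, every local optimum of $R_G$ satisfies this bound. For $d\ge3$ and $p$ uniform on $N=27n$ objects, some local optimum has*
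$$R_G\ge\tfrac{29}{27}\log N-O(\log\log N).$$

The relaxed ELBO $\mathcal L_\tau$ of Polykovskiy and Vetrov replaces the reconstruction term for a sequence $x$ by
$$\sum_i\sum_{s\ne x_i}\log\sigma_\tau\big(\pi_{x,i,x_i}(z)-\pi_{x,i,s}(z)\big),\qquad\sigma_\tau(u)=\frac1{1+e^{-u/\tau}(1/\tau-1)},$$
where $\pi_{x,i,s}(z)\in[0,1]$ is the score of token $s$ after the prefix $x_{<i}$. We maximize it over unrestricted decoders and regard it as a function of $\phi$.

**Proposition 1.** *For either prior, every local optimum of the lossless problem is a limit of local maxima of $\mathcal L_\tau$ as $\tau\to0$.*

Both statements are proved in Appendix D.

## 3 Related Work

Rezende and Viola (2018) describe optimal unconstrained posteriors as partitions of the latent space, and note that the decoder is unconstrained in uncovered holes. Lucas et al. (2019) show that linear VAEs have no additional spurious local maxima. Dai et al. (2020) obtain collapsed local optima from nonlinear decoders, and Koehler et al. (2022) study the landscape for low-dimensional data. The local optima constructed here use an optimal decoder and reconstruct perfectly. They come from the geometry of factorized proposals.

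Theorem 1 combines two classical tools. One is the sequence pair representation of rectangle packings (Jerrum, 1985; Murata et al., 1996). The other is the duality behind entropy splitting (Csiszár et al., 1990), which we apply to the chain polytope of Stanley (1986). The closest results say that any rectangular dissection can be deformed to have prescribed areas (Wimer et al., 1988; Eppstein et al., 2012; Felsner, 2014). Theorem 1 is a landscape version of that fact.

Our main contributions are Theorems 2 and 3, and we know of no earlier counterparts. Sparse packings of congruent disks in which no single disk can move are known (Böröczky, 1964; Kahle, 2012). Our boxes may all move and change shape at once. The last step of Theorem 2 uses the standard approximation of copulas by permutations (see Mikusiński et al., 1992).

## 4 Discussion

Two-dimensional pictures of DD-VAE are a poor guide to its behavior in higher dimensions. Network capacity does not remove the difficulty: if the endpoints depend continuously on the weights, any weights that realize one of our local optima are locally optimal too. Theorem 1 suggests a remedy, since a local optimum whose boxes span all but two fixed axes is global.

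Some questions remain open. Our bounds for gradient flow differ by a factor of order $\log N$, and we do not analyze random starts for $3\le d<2500\log N$. The temperature needed in Proposition 1 depends on the local optimum. Finally, the molecular experiments of Polykovskiy and Vetrov use finite networks and positive temperature. Our results give a mechanism for the uncovered regions they suspected, but do not show that it caused the validity they measured.

## A Proof of Theorem 1

Intervals $(a_x,b_x)$ *respect* a partial order $\prec$ if $x\prec y$ implies $b_x\le a_y$. Take partial orders $\prec_1,\dots,\prec_d$ on $\chi$ such that every pair of objects is comparable in at least one. Their *cell* is the set of encoders whose intervals on axis $j$ respect $\prec_j$ for all $j$.

There are finitely many cells. Each is convex and closed in the space of encoders, and their union is the set of lossless encoders. On a cell, minimizing $R$ splits into $d$ convex problems of the following kind.

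**Lemma 1.** *Among intervals in $[0,1]$ that respect $\prec$, the cost $\sum_xp(x)\log(1/w_x)$ has a unique minimizer. Its widths satisfy*
$$\sum_{x\in A}\frac{p(x)}{w_x}\le1\quad\text{for every antichain }A.\tag{2}$$

*Proof.* Let $\mathcal P$ be the polytope of nonnegative vectors whose sum on every chain is at most one. Feasible widths lie in $\mathcal P$. Conversely, a positive $w\in\mathcal P$ is realized by letting $a_x$ be the largest total width of a chain strictly below $x$.

The cost is strictly convex and diverges when a width tends to zero, so it has a unique minimizer $w\in\mathcal P$. Every $x$ lies on a chain of total width one, since otherwise $w_x$ could increase. This determines the positions of the intervals as well.

First-order optimality gives $\sum_xp(x)w'_x/w_x\le1$ for all $w'\in\mathcal P$. The indicator of an antichain lies in $\mathcal P$, which proves (2). ∎

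**Lemma 2** (Jerrum, 1985; Murata et al., 1996; see Silvanus and Vygen, 2017, Theorem 10). *Every finite family of disjoint open axis-parallel rectangles has two linear orders $<$ and $<'$ with the following properties. If $x<y$ and $y<'x$, then $b_{x1}\le a_{y1}$. If $x<y$ and $x<'y$, then $b_{x2}\le a_{y2}$.*

Let $d=2$ and let $\phi$ be lossless. The two cases of Lemma 2 define partial orders $\prec_1,\prec_2$ whose cell contains $\phi$. Each pair is comparable in exactly one of them, so every chain of $\prec_2$ is an antichain of $\prec_1$.

Take the widths $w_x$ given by Lemma 1 for $\prec_1$, and define heights $h_x=p(x)/w_x$. By (2), the heights sum to at most one on every chain of $\prec_2$. Hence they are realized by intervals that respect $\prec_2$. The cell thus contains an encoder $\phi^*$ with areas $p(x)$, which is a global optimum.

For $d=1$, obtain $\phi^*$ by keeping the order of the intervals and giving them lengths $p(x)$. In both cases, convexity of the cell and of $R$ finishes the proof. ∎

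## B Proof of Theorem 2

### B.1 Properties of all local optima

By convexity and Lemma 1, a local optimum $\phi$ is the unique minimizer on every cell that contains it. Every sufficiently close lossless encoder lies in one of these cells, so $\phi$ is strict.

Applying (2) to singletons gives $w_{xj}\ge p(x)$, and hence $R\le dH$. The objects whose intervals on axis $j$ contain a given point form an antichain. By (2), the $j$-th marginal density of $\bar q_\phi$ is at most one. It integrates to one, so it is uniform. This proves part 1.

### B.2 A family of local optima

A *covering pair* of an order is a pair $x\prec y$ with no element between them.

**Lemma 3.** *Let $\phi$ be lossless, and let $\prec_1,\dots,\prec_d$ be partial orders. Suppose that, for each $j$, the intervals on axis $j$ minimize the cost of that axis subject to $\prec_j$. Suppose also that the intervals of every covering pair of $\prec_j$ intersect on every axis other than $j$. Then $\phi$ is a local optimum.*

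*Proof.* Intersections of open intervals persist under small perturbations. A nearby lossless encoder must therefore separate each covering pair $x\prec_jy$ on axis $j$. The direction is unchanged because $a_{xj}<b_{yj}$ persists. By transitivity the nearby encoder respects all the orders, so its cost is no smaller. ∎

For orders on disjoint sets, $A\oplus B$ places all of $A$ before all of $B$, and $A\parallel B$ adds no relations. Orders built from single objects by these operations are called series-parallel. A system of intervals in $J$ that respects an order is *maximal* if no single interval can be enlarged subject to these constraints.

**Lemma 4.** *A maximal system for a series-parallel order arises by recursive subdivision of $J$. The interval assigned to $A\parallel B$ is passed to both parts. The interval assigned to $A\oplus B$ is cut into a left piece for $A$ and a right piece for $B$. A single object takes its whole piece. For the minimizer in Lemma 1, every such cut is in the ratio $p(A):p(B)$.*

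*Proof.* Use induction on the order. In the parallel case, both subsystems are maximal in $J$. In the series case, choose a point separating them; each is maximal on its side. Finally, the minimizer is maximal. Rescaling the two sides of a cut to lengths $\ell$ and $|J|-\ell$ gives cost $-p(A)\log\ell-p(B)\log(|J|-\ell)$ plus a constant, which determines the ratio. ∎

**Construction.** Partition $\chi$ into $m$ groups, each with at least $2d+2$ objects. In each group, choose a *frame* of $2d+1$ objects, named
$$r,\qquad e_2,\ e_3,\qquad f_j,\ g_j\quad(2\le j\le d).$$
The remaining objects form the *core*. Write $C$ for the core as an antichain and $\vec C$ for the core in some linear order. Put $L_j=f_j\parallel g_j$. The group has the following *block* on each axis:
$$\begin{aligned}
\text{axis }1:&\quad e_2\oplus\big(C\parallel(L_3\oplus\dots\oplus L_d\oplus L_2)\big)\oplus e_3,\\
\text{axis }2:&\quad r\oplus\big((f_2\oplus\vec C\oplus g_2)\parallel e_2\big),\\
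\text{axis }3:&\quad r\oplus\big((f_3\oplus C\oplus g_3)\parallel e_3\big),\\
\text{axis }j\ge4:&\quad r\oplus f_j\oplus C\oplus g_j .
\end{aligned}$$
To define $\prec_j$, put the $m$ blocks in series in an arbitrary order, which may depend on $j$. Add in parallel each object that appears in no block on that axis.

Call an object *active* on the axes where it appears in a block. Core objects are active on all axes, $r$ on axes $2,\dots,d$, and a frame object with subscript $j$ on axes $1$ and $j$. Let $\phi$ consist of the minimizers from Lemma 1. An inactive object receives the whole interval $(0,1)$.

**Lemma 5.** *The encoder $\phi$ is a local optimum.*

*Proof.* We first show that $\phi$ is lossless. Any two objects share an active axis, so objects from different groups are separated. Within a group:

- $r$ precedes every other object on a common active axis.
- Apart from $r$, axis 1 separates $e_2$ and $e_3$ from all other objects. It also separates $L_j$ from $L_l$ for $j\ne l$.
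- Axis $j$ separates $f_j$, $g_j$ and the core from one another.
- Axis 2 separates any two core objects.

We next check the covering pairs as required by Lemma 3. Only axes on which both objects are active need attention.

*Two frame objects, axis 1.* Their subscripts are consecutive terms of $2,3,\dots,d,2,3$, or are $3,2$ when passing to the next block. The subscripts differ, so the objects share no other active axis.

*Two frame objects, axis $j\ge2$.* One is an object $r$ and the other has subscript $j$. Again they share no other active axis.

*A frame object and a core object, axis 1.* The frame object is $e_j$ with $j\in\{2,3\}$. By Lemma 4, its interval on axis $j$ contains that of the core object.

*A frame object and a core object, axis $j\ge2$.* The frame object is $f_j$ or $g_j$. By Lemma 4, its interval on axis 1 is contained in that of the core object.

*Two core objects.* They are consecutive in $\vec C$ on axis 2 and have equal intervals on all other axes. ∎

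### B.3 Rate and volume

Let $k=\lceil(2d+2)(H+1)\rceil\le3d(H+1)$. If $|\chi|<k$, any global optimum satisfies part 2. Otherwise use groups with sizes in $[k,2k)$, and take the least likely objects of each group as its frame. If group $i$ has probability $P_i$, its core has probability at least $(1-\eta)P_i$, where $\eta=(2d+1)/k$.

Let $\ell_{ij}$ be the length of the piece assigned to block $i$ on axis $j$. Since $\sum_i\ell_{ij}=1$, Gibbs' inequality gives
$$R\ge(1-\eta)\sum_{j}\sum_iP_i\log\frac1{\ell_{ij}}\ge(1-\eta)\,d\,H(P).\tag{3}$$
We have $H-\log(2k)\le H(P)\le H$ and $\eta H\le1$. Therefore
$$R\ge dH-d\log(2ek)\ge dH-d\log\big(17d(H+1)\big).$$

If $p$ is uniform and $N\ge3$, then $k\ge4d+4$. Every block has between $k/2$ and $2k$ objects, so $\ell_{ij}\le4/m$ by Lemma 4. Every object has at least two active axes. Hence each frame box, and the union of the boxes in each core, has volume at most $16/m^2$. The total volume is at most $16(2d+2)/m$, and $m\ge N/(2k)$. This proves part 2.

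### B.4 Limits of aggregate posteriors

Uniform marginals are necessary by part 1. For sufficiency, fix $m$ and permutations $\rho_1,\dots,\rho_d$ of $\{1,\dots,m\}$. As $\max_x p_n(x)\to0$, we can choose $m$ groups with probabilities tending to $1/m$. Their sizes tend to infinity, and the probabilities of their frames tend to zero. Put block $i$ in position $\rho_j(i)$ on axis $j$. By Lemma 4, $\bar q_{\phi_n}$ converges to the uniform distribution on
$$\bigcup_{i=1}^m\ \prod_{j=1}^d\Big(\frac{\rho_j(i)-1}m,\frac{\rho_j(i)}m\Big).\tag{4}$$

Now let $\nu$ have uniform marginals. Draw $z^1,\dots,z^m$ independently from $\nu$, and let $\rho_j(i)$ be the rank of $z^i_j$ among $z^1_j,\dots,z^m_j$. Almost surely, the empirical measure converges to $\nu$, and $\max_{i,j}|\rho_j(i)/m-z^i_j|\to0$ by the Glivenko–Cantelli theorem. So the uniform distributions on (4) converge to $\nu$. Letting $m$ grow slowly enough with $n$ proves part 3. ∎

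## C Proof of Theorem 3

Put $\epsilon=\sqrt{2\log N/d}\le\sqrt2/50$ and $t_0=1/8-\epsilon^2$. Call the interval of $x$ on axis $j$ *left* if $u_{xj}<2\epsilon$, *right* if $u_{xj}>1-2\epsilon$, and *inert* otherwise. Let $T_x$ be the set of axes on which $x$ is not inert.

**Lemma 6.** *With probability tending to one:*

- (a) *every pair $x\ne y$ has an axis on which one of $u_{xj},u_{yj}$ is below $\epsilon$ and the other is above $1-\epsilon$;*
- (b) *every axis belongs to at most $5\epsilon N$ of the sets $T_x$;*
- (c) *every set of axes that meets $N-1$ of the sets $T_x$ has more than $\log N/(24\epsilon)$ elements.*

*Proof.* A given pair violates (a) with probability $(1-2\epsilon^2)^d\le N^{-4}$. The count in (b) is binomial with mean $4\epsilon N\ge\sqrt N$, so a Chernoff bound applies. Union bounds prove both claims.

For (c), let $k=\lfloor\log N/(24\epsilon)\rfloor$. A fixed set of $k$ axes misses $T_x$ with probability $(1-4\epsilon)^k\ge e^{-6\epsilon k}\ge N^{-1/4}$, independently over $x$. The failure probability is thus at most $d^kN\exp(-(N-1)N^{-1/4})$. This tends to zero because $k\log d=O(\sqrt N\log^{3/2}N)$. ∎

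From now on we assume (a)–(c).

**Lemma 7.** *No two boxes touch up to time $t_0$. At time $t_0$, all widths exceed $0.49$, left intervals start at $0$, and right intervals end at $1$. Each inert interval then intersects every interval on its axis.*

*Proof.* Without contact forces, (1) can be solved explicitly. An interval started at $u\le1/2$ equals $(u-\sqrt t,u+\sqrt t)$ until time $u^2$, and afterwards equals
$$\Big(0,\ \min\big\{1,\sqrt{2t+2u^2}\big\}\Big).\tag{5}$$
The case $u\ge1/2$ is the mirror image.

If $u<\epsilon$ and $t\le t_0$, the right endpoint is below $1/2$. By (a), the closed boxes remain disjoint, so these formulas hold up to $t_0$. They give the claims about left and right intervals, and show that all widths at $t_0$ are at least $\sqrt{2t_0}>0.49$.

At time $t_0$, every inert interval has right endpoint at least $\sqrt{1/4+6\epsilon^2}$. Every interval has left endpoint at most $1-\sqrt{1/4-2\epsilon^2}$. Squaring shows that
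$$\sqrt{1/4+6\epsilon^2}+\sqrt{1/4-2\epsilon^2}>1\quad\text{for }0<\epsilon^2\le1/12 .$$
So the right endpoint of an inert interval exceeds all left endpoints. Together with the mirror statement, this gives the last claim. ∎

Later contacts can shrink other intervals. The next lemma shows that they cannot shrink fast enough to separate from an inert one.

**Lemma 8.** *Under a gradient flow, inert intervals never feel a contact force. They equal $(0,1)$ for $t\ge1/2$.*

*Proof.* Fix an axis and omit its index. A left endpoint at $0$ stays there. Indeed, on a compact time interval all right endpoints are bounded away from $0$, so a small positive left endpoint has negative velocity. Similarly, a right endpoint at $1$ stays there.

Suppose that $t_1>t_0$ is the first time at which an inert interval $x$ is disjoint from another interval $y$. By symmetry, assume $b_x(t_1)=a_y(t_1)$. Before $t_1$, no inert interval feels a contact force.

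We claim that $\frac{d}{dt}a_y^2\le2$ almost everywhere on $[t_0,t_1]$. When no contact force acts on $a_y$, either $a_y=0$ or $\dot a_y<0$. When one does act, $a_y=b_z$ for some interval $z$. This interval is not inert, by the choice of $t_1$, and not right, since $a_y<1$. It is therefore left, and $w_z=b_z$. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Hence
$$\dot a_y=\dot b_z\le1/b_z=1/a_y,$$
which proves the claim.

On the other hand, $\frac d{dt}b_x^2=2b_x/w_x\ge2$ until $b_x$ reaches $1$. Since $b_x(t_0)>a_y(t_0)$ and $a_y<1$, we obtain $b_x(t_1)>a_y(t_1)$, a contradiction. Inert intervals therefore follow (5) or its mirror image. ∎

**Part 1, lower bound.** Let $t\ge1/2$. By Lemma 8, each pair of objects is separated on an axis where neither is inert. One of the two intervals has width at most $1/2$; charge the pair to it. By (b), an interval receives at most $5\epsilon N$ charges. So at least $\binom N2/(5\epsilon N)$ intervals have width at most $1/2$. For large $N$,
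$$R\ge\frac{(N-1)\log2}{10\epsilon N}\ge\frac1{22}\sqrt{d/\log N}.$$

**Part 1, upper bound.** Multiply the equations (1) by $\dot b_{xj}$ and $\dot a_{xj}$, and sum over the intervals that are not inert. By Lemma 8, both ends of every contact occur in this sum. Almost everywhere, endpoints in contact have equal velocities and endpoints at a wall have zero velocity. The force terms therefore cancel, leaving
$$\frac d{dt}\sum\log w_{xj}=\sum\big(\dot a_{xj}^2+\dot b_{xj}^2\big)\ge0 .$$
There are at most $5\epsilon Nd$ such intervals, and each has $\log(1/w)<1$ at time $t_0$. Inert intervals cost nothing for $t\ge1/2$. Hence $R\le5\epsilon d\le8\sqrt{d\log N}$.

**Part 1, limit points.** Suppose a limit point is a tiling. Its inert intervals equal $(0,1)$. Let $S_x$ be the set of axes on which the interval of $x$ is not $(0,1)$. This set meets $T_y$ for every $y\ne x$. Since $24\epsilon<\log2$, (c) gives $2^{-|S_x|}<1/N$. The closure of $B_x$ contains at most a fraction $2^{-|S_x|}$ of the corners of the cube. Some corner thus lies in no closed box, a contradiction.

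**Part 2.** From time $t_0$ on, every box contains its value at $t_0$. By Lemma 7, if $x$ and $y$ are separated on axis $j$, then $j\in T_y$ and $w_{xj}\le0.51$. By (c), every box has more than $\log N/(24\epsilon)$ sides of length at most $0.51$. This gives
$$\operatorname{vol}(B_x)\le0.51^{\log N/(24\epsilon)}\le\exp\big(-\sqrt{d\log N}/60\big).$$
Before $t_0$ the boxes are smaller still. The lower bound on $R$ follows.

An inert interval separates no pair, so it can always be enlarged to $(0,1)$. When no enlargement is possible, only the other intervals contribute, and $R\le5\epsilon d$ as above. ∎

## D Proofs of Theorem 4 and Proposition 1

### D.1 Gaussian prior

An interval with center $\mu$ and half-width $\sigma$ has KL divergence
$$c(\mu,\sigma)=\tfrac12\mu^2+\tfrac v2\sigma^2-\log\sigma+\kappa+\tfrac12\log\tfrac\pi2 .$$
This function is strictly convex and has compact sublevel sets. As in Appendix B.1, a local optimum is strict and minimizes $R_G$ on every cell that contains it. Lemma 3 also remains valid.

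Inside $[-1,1]$ we have $c\le-\log\sigma+\kappa+1$. A tiling of $[-1,1]^d$ with volumes proportional to $p$ therefore has $R_G\le H+d(\kappa+1)$. For $d\le2$, Appendix A shows that every lossless encoder shares a cell with such a tiling. This proves the first two claims.

For $d\ge3$, we enclose the three-dimensional construction of Appendix B between walls made of other objects. Take $n$ *inner* objects, with the orders $\prec_1,\prec_2,\prec_3$ used in Appendix B.3. Divide the other $26n$ objects into chains $W_j^-,W_j^+$ of size $3^{j-1}n$ each, for $j=1,2,3$, and let $W_j$ be their union. The unconstrained minimizer of $c$ is
$$F=(-v^{-1/2},v^{-1/2})\supseteq(-\sqrt3,\sqrt3).$$

Let $M_1$ be the set of inner objects. For $j=1,2,3$ in turn, minimize the cost on axis $j$ subject to
$$W_j^-\oplus M_j\oplus W_j^+ .$$
Within $M_j$, inner objects are ordered by $\prec_j$ and any others are added in parallel. Objects outside $M_j\cup W_j$ are unconstrained and receive $F$. Then let $M_{j+1}$ consist of the objects of $M_j\cup W_j$ whose interval on axis $j$ meets $F$. On axes $j>3$, give every object $F$.

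**The gap between the walls.** The constraints on axis $j$ are invariant under translation and dilation. Differentiating along these motions shows that $\mu$ averages to $0$ and $\mu^2+v\sigma^2$ averages to $1$ over $M_j\cup W_j$. So the equal mixture of these proposals has mean zero and variance one on axis $j$. Each wall carries at least a third of its mass, since $|M_j|\le3^{j-1}n$. By Cantelli's inequality, the gap $J_j$ between the walls lies in $[-\sqrt2,\sqrt2]\subset F$. In particular, every $M_j$ contains all inner objects.

For an interval inside $J_j$,
$$|\mu|\sigma+v\sigma^2\le\sqrt2\,\sigma-\tfrac23\sigma^2\le\tfrac34 .$$
Moving an endpoint outward changes $c$ at rate $\frac12(\pm\mu+v\sigma-1/\sigma)$, which is therefore negative. The intervals of $M_j$ are thus maximal in $J_j$. The subdivision in Lemma 4 applies, and the checks in Lemma 5 hold for pairs of inner objects.

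**Pairs with a wall object.** Let $x\in W_j$, and let $y\ne x$ be an inner object or belong to a wall of index at most $j$.

If $y\notin M_j\cup W_j$, then $y$ misses $F$ on some axis $l<j$. There $x$ has the interval $F$, so the pair is separated.

If $y\in M_j\cup W_j$, the pair is separated on axis $j$. On an axis $l<j$, the interval of $x$ is $F$ and that of $y$ meets $F$. On an axis $l>j$, the interval of $x$ is $J_l$ or $F$, and that of $y$ is $F$ or lies in $J_l$. The pair thus intersects on every axis other than $j$.

The encoder is therefore lossless, and it is a local optimum by Lemma 3.

**Rate.** An interval of width $w$ inside $J_j$ has $c\ge\log(|J_j|/w)-O(1)$. By (3), the inner objects have average divergence at least $3\log n-O(\log\log n)$. The divergence of any proposal is at least minus the logarithm of the prior mass of its support. The $26n$ wall objects have disjoint supports, so by Jensen's inequality their average divergence is at least $\log(26n)$. Weighting these two bounds by $1/27$ and $26/27$ proves Theorem 4. ∎

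### D.2 Relaxed objective

Let $E$ denote $R+d\kappa$ or $R_G$, according to the prior. After maximizing over decoders, $-\mathcal L_\tau=E+D_\tau$, where $D_\tau$ is the least expected relaxed reconstruction loss. Let $\Delta$ be the least reconstruction error probability, which vanishes exactly on lossless encoders. Both $D_\tau$ and $\Delta$ are continuous, because the losses are bounded for fixed $\tau$ and the proposals are continuous in total variation.

A decoding error costs at least $-\log\sigma_\tau(0)=\log(1/\tau)$, so $D_\tau\ge\Delta\log(1/\tau)$. For a lossless encoder, one-hot scores show that $D_\tau\to0$.

Let $\phi$ be a local optimum. It is strict, so it is the unique lossless minimizer of $E$ on some compact neighborhood. Let $\phi_\tau$ minimize $E+D_\tau$ on that neighborhood. Then
$$E(\phi_\tau)+\Delta(\phi_\tau)\log(1/\tau)\le E(\phi)+o(1).$$
Every limit point of $\phi_\tau$ is therefore lossless with value at most $E(\phi)$, and so equals $\phi$. For small $\tau$, the encoder $\phi_\tau$ lies in the interior of the neighborhood and is a local maximum of $\mathcal L_\tau$. ∎
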